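# Label Dimension in Minimax Fixed-Design Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear regression with covariates in $\mathbb R^d$ that are announced in advance and labels in the Euclidean unit ball of $\mathbb R^k$. We ask how the minimax regret $V_k$ of a given design depends on the label dimension $k$. It stops growing at $k=d+1$, whatever the horizon, and this threshold is exact for every $d$. From the threshold on, a damped form of the strategy of Bartlett, Koolen, Malek, Takimoto and Warmuth is minimax optimal with no condition on the covariates. Below the threshold, $k$ dimensions give the adversary all but a fraction $O(1/\sqrt{k\ln k})$ of the limiting regret, uniformly over designs. This rate is sharp whenever $d\ge 2k$. Finally, for every $k\ge2$, the minimax regret of the hardest $T$-round design is $d\ln(T/(4d))+o(d)$ as $T/d\to\infty$.

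**Keywords:** online learning, minimax regret, multi-output regression, Grothendieck-type inequalities

## 1. Introduction

Regression problems often have several responses that share the same covariates. Offline, the number of responses plays no role, since least squares treats them separately. Online, a joint bound on the responses couples them, and an adversary may profit from the extra room. This paper measures that profit in the game of Figure 1. The learner's regret is

$$\mathcal R_T:=\sum_{t=1}^T\|\hat y_t-y_t\|^2-\min_{W\in\mathbb R^{d\times k}}\sum_{t=1}^T\|W^\top x_t-y_t\|^2,$$

and the value of the design $x_1,\dots,x_T$ in label dimension $k$ is

$$V_k:=\min_{\hat y_1}\max_{y_1}\cdots\min_{\hat y_T}\max_{y_T}\mathcal R_T .$$

Labels of radius $B$ multiply every value by $B^2$, so we take $B=1$.

> **Given:** $T$, $k$, and $x_1,\dots,x_T\in\mathbb R^d$. In round $t=1,\dots,T$:
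> - The learner announces $\hat y_t\in\mathbb R^k$.
> - The adversary answers with $y_t\in\mathbb R^k$, where $\|y_t\|\le1$.
> - The learner pays $\|\hat y_t-y_t\|^2$.
>
> Figure 1: The fixed-design game with $k$-dimensional labels

For $k=1$, Bartlett et al. (2015) derived a linear strategy, MM, from a backward recursion of matrices $P_t$. They proved it minimax under the covariate condition

$$\sum_{q<t}|x_q^\top P_tx_t|\le1\qquad\text{for all }t.\tag{1}$$

Their regret identity extends to vector labels coordinate by coordinate, so under (1) all the $V_k$ coincide. The label dimension therefore matters only on designs that their analysis leaves unsolved. Put $V_\infty:=\sup_kV_k$. *How many label dimensions does the adversary need in order to attain $V_\infty$, exactly or approximately?*

**Outline and our contribution** Define the largest relative shortfall

$$\Delta(k,d):=\sup\Big(1-\frac{V_k}{V_\infty}\Big),$$

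where the supremum runs over all horizons and all designs spanning $\mathbb R^d$. Our two main results are

$$\Delta(k,d)=0\iff k\ge d+1,\qquad\qquad \Delta(k,d)=\Theta\Big(\frac1{\sqrt{k\ln k}}\Big)\quad\text{for }2\le k\le d/2 .$$

The implied constants are absolute, and the upper bound holds for every $d$. Thus a relative error $\varepsilon$ on all designs takes $\Theta(\varepsilon^{-2}/\ln(1/\varepsilon))$ label dimensions.

Section 2 solves the game for $k\ge d+1$. The adversary uses one spare dimension to make the Gram matrix of the learner's state deterministic. Section 3 proves the upper bound on $\Delta$. There the Gram matrix fluctuates, and the adversary must leave a safety margin inside the ball. We choose the margins by a fixed-point argument and bound their total cost by a determinant inequality, which removes all dependence on $T$ and $d$. Section 4 gives one family of designs showing that both the threshold and the rate are sharp. Section 5 shows that two label dimensions are asymptotically enough if the adversary also picks the design.

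### 1.1. Related work

Logarithmic regret bounds for online least squares were given by Vovk (2001) and Azoury and Warmuth (2001). Takimoto and Warmuth (2000) solved the vector-valued game for a constant design, where the value does not depend on $k$. Koolen et al. (2014, 2015) solved related square loss games on balls. Malek and Bartlett (2018) extended the optimality of MM to sequentially revealed covariates under further constraints.

For arbitrary fixed designs and scalar labels, Gaillard et al. (2019) proved the upper bound $d\ln(1+T/d)+d$ and the worst-design lower bound $d(\ln(T/d)-3-\ln\ln T)$. Qian et al. (2024) recover the upper bound by exponential weights. Gaillard et al. ask whether MM itself attains the leading constant $1$ when (1) fails. Section 5 shows that it does.

Several of our tools have precedents. An adversary that moves orthogonally to the current state appears in online linear optimization (Abernethy et al., 2008; McMahan and Orabona, 2014). Our damped recursion is of the kind used in $H^\infty$ estimation (Hassibi et al., 1999). Didier et al. (2022) handle pointwise bounded disturbances in control with one multiplier per round, as we do. Their $2/\pi$ guarantee for linear controllers needs a positive semidefinite regret form, which we do not have.

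It is also familiar that relaxations of static quadratic problems become exact for vectors of high dimension. With $T$ constraints, dimension $O(\sqrt T)$ suffices (Pataki, 1998). For positive semidefinite objectives over unit vectors, dimension $k$ loses a fraction $\Theta(1/k)$ in the worst case (Briët et al., 2010). These are the closest analogues of our results that we know. In the regression game both the threshold and the rate are different.

### 1.2. The offline problem and random labels

We assume without loss of generality that the covariates are nonzero and span $\mathbb R^d$. Write $G=\sum_tx_tx_t^\top$ and $S_t=\sum_{q\le t}x_qy_q^\top$. Solving the least squares problem gives

$$\mathcal R_T=\sum_t\big(\|\hat y_t\|^2-2\langle\hat y_t,y_t\rangle\big)+\operatorname{tr}(S_T^\top G^{-1}S_T).\tag{2}$$

For a bounded process $y$ adapted to a filtration $(\mathcal F_t)$, let $\bar y_t=\mathbb E[y_t\mid\mathcal F_{t-1}]$ and

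$$J(y):=\mathbb E\operatorname{tr}(S_T^\top G^{-1}S_T)-\sum_t\mathbb E\|\bar y_t\|^2 .$$

This is the expected regret of predicting $\bar y_t$. We use the standard duality in the following form.

**Lemma 1** *$V_k$ is the maximum of $J(y)$ over adapted processes in the unit ball of $\mathbb R^k$. A finitely supported process attains it.*

**Proof** Let $U_T(S)=\operatorname{tr}(S^\top G^{-1}S)$ and

$$U_{t-1}(S)=\min_{\hat y}\max_{\|y\|\le1}\big\{\|\hat y\|^2-2\langle\hat y,y\rangle+U_t(S+x_ty^\top)\big\},$$

so that $V_k=U_0(0)$. The minimum may be restricted to the unit ball, so each $U_t$ is continuous. Replacing the maximum by a conditional expectation gives

$$U_{t-1}(S_{t-1})\ge\mathbb E[U_t(S_t)\mid\mathcal F_{t-1}]-\|\bar y_t\|^2,$$

and hence $V_k\ge J(y)$. At the minimizing $\hat y$, the subgradient condition says that $\hat y$ is a finite convex combination of maximizing labels. Drawing $y_t$ with these weights gives equality in every round. ■

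It follows that $V_k$ is nonnegative and nondecreasing in $k$. It is also additive over blocks of covariates lying in orthogonal subspaces, because both players can treat the blocks independently.

## 2. Minimax analysis for $d+1$ label dimensions

Fix damping parameters $\lambda\in[0,\infty)^T$ and define, backwards in time,

$$P_T=G^{-1},\qquad P_{t-1}=P_t+\frac{P_tx_tx_t^\top P_t}{1+\lambda_t}.$$

We abbreviate

$$h_t=x_t^\top P_tx_t>0,\qquad D_t=h_t+\lambda_t,\qquad a_t=\frac{D_t}{1+D_t},\qquad F(\lambda)=\sum_tD_t .$$

The strategy $\mathrm{MM}_\lambda$ predicts

$$m_t:=\frac{S_{t-1}^\top P_tx_t}{1+\lambda_t}.$$

For $\lambda=0$ it is MM, and identities (3) and (5) below reduce to Lemmas 11 and 9 of Bartlett et al. (2015).

**Lemma 2** *Let $W_t=P_tS_t$. For all label sequences,*

$$P_t^{-1}=\sum_{q\le t}x_qx_q^\top+\sum_{q>t}a_qx_qx_q^\top,\tag{3}$$

$$m_t=\frac{W_{t-1}^\top x_t}{1+D_t},\qquad W_t=W_{t-1}+P_tx_t(y_t-m_t)^\top,\tag{4}$$

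*and the regret of $\mathrm{MM}_\lambda$ is*

$$\mathcal R_T=\sum_tD_t\|y_t\|^2-\sum_t\lambda_t\|y_t-m_t\|^2.\tag{5}$$

**Proof** The Sherman–Morrison formula gives $P_{t-1}^{-1}=P_t^{-1}-x_tx_t^\top/(1+D_t)$, which yields (3). The recursion gives

$$P_{t-1}x_t=\frac{1+D_t}{1+\lambda_t}P_tx_t,\qquad W_{t-1}=P_tS_{t-1}+P_tx_tm_t^\top,$$

which yield (4). Finally, $\Phi_t=\operatorname{tr}(S_t^\top P_tS_t)$ satisfies

$$\Phi_t-\Phi_{t-1}=(1+\lambda_t)\big(2\langle m_t,y_t\rangle-\|m_t\|^2\big)+h_t\|y_t\|^2 .$$

Add $\|m_t\|^2-2\langle m_t,y_t\rangle$, sum over $t$, and use (2) to obtain (5). ■

By (5), $V_\infty\le F(\lambda)$ for every $\lambda$. Against any bounded adapted process, the expected regret of $\mathrm{MM}_\lambda$ is $J(y)+\sum_t\mathbb E\|\bar y_t-m_t\|^2$. Comparing with (5) gives

$$Q(y):=\sum_tD_t\,\mathbb E\|y_t\|^2-J(y)=\sum_t\mathbb E\big[\lambda_t\|y_t-m_t\|^2+\|\bar y_t-m_t\|^2\big].\tag{6}$$

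So the adversary should center its label at $m_t$ and add noise only in undamped rounds. Accordingly, a *plan* is a pair $(\lambda,\sigma)$ with $\sigma\in[0,1]^T$ and $\lambda_t\sigma_t=0$ for all $t$. A *realization* of the plan is a process

$$y_t=m_t+\sigma_t\theta_t,$$

where the $\theta_t$ are unit vectors of conditional mean zero. Every realization has $Q(y)=0$, although it may leave the ball. Define

$$M_t=\sum_{q\le t}\sigma_q^2P_qx_qx_q^\top P_q,\qquad v_t=\frac{x_t^\top M_{t-1}x_t}{(1+D_t)^2}.$$

By (4), every realization has $\mathbb E\|m_t\|^2=v_t$. In a plan, the $q$th summand of $M_t$ is at most $P_{q-1}-P_q$, so $M_t\preceq P_0$. Also $P_0^{-1}\succeq a_tx_tx_t^\top$ by (3). Therefore

$$v_t\le\frac{x_t^\top P_0x_t}{(1+D_t)^2},\qquad D_tv_t\le a_t\,x_t^\top P_0x_t\le1.\tag{7}$$

The next lemma provides plans that fill the ball up to a prescribed margin. We need margin zero here and a positive margin in Section 3.

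**Lemma 3** *Let $\eta:(0,\infty)\to[0,\infty)$ be continuous and nonincreasing. There is a plan with*

$$\sigma_t^2+\big(1+\eta(D_t)\big)v_t=1\qquad\text{for all }t.$$

**Proof** Let $\Lambda=1+\eta(1)$. Given $\lambda\in[0,\Lambda]^T$, define forwards in time

$$b_t=(1+\eta(D_t))v_t,\qquad \sigma_t^2=(1-b_t)_+.$$

This is well defined because $v_t$ involves only $\sigma_1,\dots,\sigma_{t-1}$, and it is continuous in $\lambda$. By Brouwer's theorem, the map that replaces each $\lambda_t$ by the point of $[0,\Lambda]$ nearest to $\lambda_t+b_t-1$ has a fixed point.

At the fixed point, $b_t<1$ forces $\lambda_t=0$, so $(\lambda,\sigma)$ is a plan. If $b_t>1$, then $\lambda_t=\Lambda$, and (7) gives $b_t\le(1+\eta(1))/\Lambda=1$, a contradiction. Hence $\sigma_t^2=1-b_t$ for all $t$. ■

Call a plan *balanced* if $\sigma_t^2+v_t=1$ for all $t$. Lemma 3 with $\eta=0$ shows that one exists.

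**Theorem 4** *For every design, every balanced plan $(\lambda,\sigma)$ and every $k\ge d+1$, the strategy $\mathrm{MM}_\lambda$ is minimax optimal and*

$$V_k=V_\infty=F(\lambda)=\min_{\lambda'\ge0}F(\lambda').$$

**Proof** The matrix $W_{t-1}$ has $d$ rows and $k>d$ columns, so its kernel contains a unit vector. Let $\theta_t$ be such a vector multiplied by a fair random sign. By (4),

$$W_tW_t^\top=W_{t-1}W_{t-1}^\top+\sigma_t^2P_tx_tx_t^\top P_t .$$

Thus $W_tW_t^\top=M_t$ and $\|m_t\|^2=v_t$ on every path. Since $m_t\perp\theta_t$, we get $\|y_t\|^2=v_t+\sigma_t^2=1$. Now (6) gives $J(y)=F(\lambda)$. Therefore $F(\lambda)\le V_k\le V_\infty\le F(\lambda')$ for all $\lambda'$. By (5), $\mathrm{MM}_\lambda$ guarantees this value. ■

In the variables $D_t$, the minimum reads

$$V_\infty=\min_{D>0}\Big\{\sum_tD_t:\ D_t\ge x_t^\top\Big(\sum_{q\le t}x_qx_q^\top+\sum_{q>t}\frac{D_q}{1+D_q}x_qx_q^\top\Big)^{-1}x_t\ \text{ for all }t\Big\}.\tag{8}$$

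Indeed, a feasible $D$ defines $P_t$ through (3), and its slacks are the corresponding $\lambda_t$. The program is convex, since $D/(1+D)$ is concave and $A\mapsto x^\top A^{-1}x$ is convex and decreasing. The original MM is the feasible point at which every constraint is tight.

**Corollary 5** *Let $\lambda=0$ and $k\ge d+1$. If $x_t^\top P_0x_t\le(1+h_t)^2$ for all $t$, then MM is minimax optimal and $V_k=\sum_th_t$. This holds for every ordering of a design whose leverages $x_t^\top G^{-1}x_t$ are all equal.*

**Proof** Set $\sigma_t^2=1-v_t$ recursively. By induction, (7) gives $v_t\le1$, so this is a balanced plan. If all leverages equal $\gamma$, then $h_t\ge\gamma$ and $P_0^{-1}\succeq\frac\gamma{1+\gamma}G$. Hence $x_t^\top P_0x_t\le1+\gamma\le(1+h_t)^2$. ■

## 3. Regret bound for fewer label dimensions

When $k\le d$, the matrix $W_{t-1}$ may have trivial kernel. We then make $\theta_t$ orthogonal to $m_t$ only, and $\|m_t\|^2$ fluctuates around $v_t$. The first lemma, proved in Appendix A, controls these fluctuations.

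**Lemma 6** *Let $k\ge2$. Suppose that, given the past, each $\theta_q$ is uniform on the unit sphere of a hyperplane of $\mathbb R^k$ determined by the past. For constants with $\sum_q\alpha_q^2=1$, let $Z=\|\sum_q\alpha_q\theta_q\|^2-1$. Then*

$$\mathbb EZ=0,\qquad\mathbb EZ^2\le8/k,\qquad\mathbb Ee^{sZ}\le2e^{8s^2/k}\quad\text{for }0\le s\le k/8 .$$

A common margin chosen by a union bound over the rounds would grow with $T$. Instead, we let the margin in round $t$ depend on

$$\ell_t:=\ln(1/a_t)=\ln(1+1/D_t).$$

The second lemma bounds the total cost of doing so. Its proof is that of the determinant inequality of Ball (1989) and Barthe (1998).

**Lemma 7** *Every plan satisfies $\sum_tD_tv_t\ell_t\le F(\lambda)$.*

**Proof** Let $f(s)=\ln\det\sum_ta_t^{1-s}x_tx_t^\top$. By the Cauchy–Binet formula, the determinant is a nonnegative combination of exponentials in $s$, so $f$ is convex. By (3) and (7),

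$$f'(0)=\sum_t\ell_t\,a_t\,x_t^\top P_0x_t\ge\sum_tD_tv_t\ell_t .$$

On the other hand,

$$f'(0)\le f(1)-f(0)=\ln\frac{\det P_0}{\det P_T}=\sum_t\ln\frac{1+D_t}{1+\lambda_t}\le F(\lambda).\qquad■$$

**Theorem 8** *There is an absolute constant $C$ such that, for every design and every $k\ge2$,*

$$V_k\ge\Big(1-\frac C{\sqrt{k\ln k}}\Big)V_\infty .$$

**Proof** By enlarging $C$, we may assume $k\ge64$. Apply Lemma 3 with

$$\eta_t=\eta(D_t)=40\Big(\sqrt{\ell_t/k}+\ell_t/k\Big).$$

Realize the resulting plan by drawing $\theta_t$ uniformly from the unit sphere of a hyperplane orthogonal to $m_t$. By (4), $m_t$ is a deterministic linear combination of the earlier $\theta_q$, and the squared coefficients sum to $v_t\le1$. Hence

$$\delta_t:=\|y_t\|^2-1=v_t(Z_t-\eta_t),$$

where $Z_t$ satisfies the bounds of Lemma 6. If $v_t=0$, take $Z_t=0$.

We now move the labels into the ball. Call round $t$ *heavy* if $D_t\ge k^{-1/4}$, and *light* otherwise. In a heavy round, let $z_t$ be a nearest point to $y_t$ on the unit sphere. In a light round, let $z_t$ be the nearest point in the unit ball. We keep the filtration generated by the $\theta_t$.

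The right side of (6) is a sum of squared norms of linear functions of the process, all of which vanish at $y$. Therefore $Q(z)=Q(z-y)$. The definition of $J$ and Jensen's inequality give $J(z-y)\ge-\sum_t\mathbb E\|z_t-y_t\|^2$. Using the definition of $Q$ for both $z$ and $z-y$, we obtain

$$F(\lambda)-J(z)\le\sum_tE_t,\qquad E_t:=D_t\big(1-\mathbb E\|z_t\|^2\big)+(1+D_t)\,\mathbb E\|z_t-y_t\|^2 .\tag{9}$$

*Heavy rounds.* Here $\|z_t\|=1$ and $\|z_t-y_t\|\le|\delta_t|$. Also $1+D_t\le2k^{1/4}D_t$ and $\ell_t\le\ln k$. Thus

$$E_t\le2k^{1/4}D_t\,(8/k+\eta_t^2)=O\big(D_tk^{-3/4}\ln k\big).$$

*Light rounds.* Here $1-\|z_t\|^2=-\delta_t+(\delta_t)_+$ and $\|z_t-y_t\|\le(\delta_t)_+$. Since $D_t\le1$,

$$E_t\le D_tv_t\eta_t+2\,\mathbb E\big[(\delta_t)_++(\delta_t)_+^2\big].$$

Take $s=\min\{\sqrt{k\ell_t},k\}/8$. Because $\ell_t\ge\frac14\ln k\ge1$, we have $s\ge1$. Moreover $8s^2/k\le\ell_t/8$ and $s\eta_t\ge5\ell_t$. From $v_t\le1$ and $u_++u_+^2\le2e^{su}$ we get

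$$\mathbb E\big[(\delta_t)_++(\delta_t)_+^2\big]\le2\,\mathbb Ee^{s(Z_t-\eta_t)}\le4e^{-4\ell_t}\le4D_t^4\le4D_tk^{-3/4}.$$

The inequality $\ell_t\ge\frac14\ln k$ also gives $\eta_t\le120\,\ell_t/\sqrt{k\ln k}$.

Summing over both kinds of rounds and applying Lemma 7,

$$\sum_tE_t\le\frac{120}{\sqrt{k\ln k}}\sum_tD_tv_t\ell_t+O(k^{-3/4}\ln k)F(\lambda)\le\frac{C\,F(\lambda)}{\sqrt{k\ln k}} .$$

By Lemma 1 and (9), $V_k\ge(1-C/\sqrt{k\ln k})F(\lambda)$. The theorem follows from $F(\lambda)\ge V_\infty$ and $V_k\ge0$. ■

In particular, the linear strategy obtained from (8), whose coefficients do not depend on $k$, is within a factor $1+O(1/\sqrt{k\ln k})$ of minimax on every design as $k$ grows.

## 4. Covariates that need many label dimensions

Our examples have two stages. The first makes the adversary build up a random state. The second tests that state in many directions and penalizes the adversary unless it has the same length in all of them.

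Let $u_1,\dots,u_N\in\mathbb R^d$ be unit vectors with $\sum_ju_ju_j^\top=nI$ for an integer $n$, so that $N=nd$. Put $\kappa=64nN$, $K=\kappa^2$ and $\tau=dK$. The *two-stage design* presents each standard basis vector $e_i$ exactly $K$ times, and then presents $x_{\tau+j}=\rho u_j$ for $j=1,\dots,N$.

**Lemma 9** *For a suitable $\rho>0$, the two-stage design has a balanced plan with the following properties.*

*(a) $P_\tau=pI$, where $p=1/(K+\kappa)$.*

*(b) For $t>\tau$, $D_t$ equals a constant $D\in[\frac1{4n},\frac1n]$, and $\lambda_t\ge D/2$.*

*(c) $\rho=(1+D)/\sqrt\mu$ for some $\mu\in[\frac1{2\kappa},\frac1\kappa]$. Thus $m_{\tau+j}=W_{\tau+j-1}^\top u_j/\sqrt\mu$.*

*(d) $V_\infty\le d\,(1+\ln(1+\kappa))$.*

**Proof** We first construct the first stage assuming (a), with $\lambda_t=0$ there. The matrices $P_t$ are then diagonal. At the $j$th occurrence of any $e_i$ we have $h_t=p_j$, where

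$$p_K=p,\qquad p_{j-1}=p_j+p_j^2 .$$

From $1/p_{j-1}=1/p_j-1/(1+p_j)$ we get

$$p_j\le\frac1{\kappa+j},\qquad\sum_{j=1}^Kp_j\le\ln(1+\kappa),\qquad\frac1{p_0}=\kappa+\sum_{j=1}^K\frac{p_j}{1+p_j}\le\kappa+\ln(1+\kappa).$$

Set $\sigma_t^2=1-v_t$ recursively. By (7), $v_t\le p_0\le1/\kappa$. All coordinates follow the same recursion, so $M_\tau=\mu I$ for some $\mu$. Since $\sum_{j=1}^Kp_j^2=p_0-p$,

$$(1-1/\kappa)(p_0-p)\le\mu\le p_0 .$$

As $\kappa\ge64$, this gives $\kappa\mu\in[\frac12,1]$.

Now define $D>0$ by $D(1+D)=\kappa\mu/n$, and put $\rho=(1+D)/\sqrt\mu$. Then $\frac1{4n}\le D\le\frac1n$ and $\rho^2\le8\kappa$. Set $D_t=D$ in the second stage, and define $P_t$ for $t\ge\tau$ by (3). Since $\frac D{1+D}\rho^2n=\kappa$, property (a) holds as assumed.

For $t>\tau$ we have $P_t\preceq I/K$, so $h_t\le8/\kappa\le D/2$ and $\lambda_t=D-h_t\ge D/2$. Taking $\sigma_t=0$ in this stage gives $v_t=\rho^2\mu/(1+D)^2=1$. The plan is therefore balanced. Theorem 4 gives $V_\infty=d\sum_{j=1}^Kp_j+ND$, and (d) follows. ■

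For this plan, (6) shows that every process in the unit ball satisfies

$$V_\infty-J(y)=\sum_t\mathbb E\Big[D_t(1-\|y_t\|^2)+\lambda_t\|y_t-m_t\|^2+\|\bar y_t-m_t\|^2\Big],\tag{10}$$

and all terms on the right are nonnegative.

### 4.1. The threshold is exact

**Theorem 10** *For every $d\ge1$ there is a design in $\mathbb R^d$ with $V_d<V_{d+1}$.*

**Proof** Take as test directions the vectors $e_i$ and $(e_i\pm e_l)/\sqrt2$ for $i<l$, so that $n=d$. Suppose $V_d=V_\infty$. By Lemma 1, some finitely supported process in $\mathbb R^d$ makes every term of (10) vanish. Thus $\|y_t\|=1$ and $\bar y_t=m_t$ in all rounds, and $y_t=m_t$ for $t>\tau$.

By (4), the state does not move after round $\tau$. Hence $\|W_\tau^\top u_j\|^2=\mu$ for all $j$, and polarization gives $W_\tau W_\tau^\top=\mu I$ on every path.

Condition on the first $\tau-1$ rounds, and let $x_\tau=e_i$. Round $\tau$ changes only row $i$ of the state, from $w$ to $w+p(y_\tau-m_\tau)$. The other $d-1$ rows are already fixed, and they are nonzero and mutually orthogonal. The new row is orthogonal to them and has length $\sqrt\mu$. In $\mathbb R^d$ this leaves two candidates, at distance $2\sqrt\mu$ from each other.

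However, any two labels produce rows at distance at most $2p<2\sqrt\mu$. So $y_\tau$ is determined by the past, and $y_\tau=\bar y_\tau=m_\tau$. The row therefore does not move, and $\|w\|=\sqrt\mu$. By (4), $\|y_\tau\|=\|w\|/(1+D_\tau)<1$, a contradiction. Thus $V_d<V_\infty=V_{d+1}$. ■

### 4.2. The rate is sharp

For a quantitative gap, we need test directions on which no matrix of rank $k$ looks like an isometry. The following lemma is proved in Appendix B.

**Lemma 11** *Let $k\ge2$, $d=2k$, $\varepsilon=\frac17\sqrt{(\ln k)/k}$ and $\beta=\varepsilon/(4k)$. There is a list $u_1,\dots,u_N$ made of $n$ orthonormal bases of $\mathbb R^d$, with $\beta^{-2}\le n=O(k^5)$, such that every $A\in\mathbb R^{d\times k}$ satisfies at least one of the following:*

*(i) $\|A^\top u_j\|\le1-\varepsilon$ for at least $N/8$ indices $j$;*

*(ii) $\|A^\top u_j\|\ge1+\varepsilon$ for at least $\beta N$ indices $j$.*

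**Theorem 12** *There is an absolute constant $c>0$ such that, for all $k\ge2$ and $d\ge2k$, some design in $\mathbb R^d$ has*

$$V_k\le\Big(1-\frac c{\sqrt{k\ln k}}\Big)V_\infty .$$

**Proof** First let $d=2k$, and use the two-stage design with the directions of Lemma 11. Let $y$ be an optimal process in $\mathbb R^k$, so that (10) equals $\Gamma:=V_\infty-V_k$. Define the frozen predictions

$$\omega_j=W_\tau^\top u_j/\sqrt\mu .$$

These are close to the actual predictions. By (4), $m_{\tau+j}-\omega_j$ is a linear combination of the vectors $y_q-m_q$ with $q>\tau$. Its coefficients have absolute value at most $\rho/(K\sqrt\mu)\le4/\kappa$. By Cauchy–Schwarz, (10) and $\lambda_q\ge1/(8n)$,

$$\sum_j\mathbb E\|m_{\tau+j}-\omega_j\|^2\le\frac{16N^2}{\kappa^2}\sum_{q>\tau}\mathbb E\|y_q-m_q\|^2\le\frac{128\,nN^2}{\kappa^2}\,\Gamma\le\Gamma .$$

For $t=\tau+j$, let $L_j$ be the conditional expectation given $\mathcal F_{t-1}$ of the bracket in (10), plus $\|m_t-\omega_j\|^2$. Then $L_j\ge0$ and $\sum_j\mathbb EL_j\le2\Gamma$.

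Write $r=\|m_t\|$. If $r\ge1$, then $L_j\ge(r-1)^2$ because $\|\bar y_t\|\le1$. If $r\le1$, then $D_t\ge\lambda_t\ge D/2$ gives

$$L_j\ge\frac D2\big(1-r^2-2\langle\bar y_t-m_t,m_t\rangle\big)+\|\bar y_t-m_t\|^2\ge\frac D2(1-r^2)-\frac{D^2}4 .$$

Either $\|m_t-\omega_j\|\ge\varepsilon/2$, in which case $L_j\ge\varepsilon^2/4$, or $r$ is within $\varepsilon/2$ of $\|\omega_j\|$. Since $D\le1/n\le\varepsilon/2$, in both cases

$$\|\omega_j\|\ge1+\varepsilon\ \Longrightarrow\ L_j\ge\frac{\varepsilon^2}4,\qquad\qquad\|\omega_j\|\le1-\varepsilon\ \Longrightarrow\ L_j\ge\frac{D\varepsilon}8 .$$

Apply Lemma 11 to $A=W_\tau/\sqrt\mu$. Using $ND\ge d/4$ and $n\beta\varepsilon\ge1$, we find that on every path

$$\sum_jL_j\ge\min\Big\{\frac{ND\varepsilon}{64},\ \frac{\beta N\varepsilon^2}4\Big\}\ge\frac{d\varepsilon}{256}.$$

Hence $\Gamma\ge d\varepsilon/512$. Since $\kappa$ is polynomial in $k$, Lemma 9(d) gives $V_\infty=O(d\ln k)$. Therefore $\Gamma/V_\infty=\Omega(1/\sqrt{k\ln k})$.

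For $d>2k$, take $\lfloor d/(2k)\rfloor$ orthogonal copies of this design, and add one round for each unused coordinate. Each added round contributes $1$ to both values. By additivity, the gap is still $\Omega(d\varepsilon)$ and $V_\infty$ is still $O(d\ln k)$. ■

## 5. Minimax regret for worst-case covariates

If the adversary may also choose the design, it can work in orthogonal one-dimensional blocks. By Theorem 4, two label dimensions suffice there. We show that no design does asymptotically better in any label dimension.

**Theorem 13** *As $\nu=T/d\to\infty$, uniformly in $d$ and in $k\ge2$,*

$$\sup_{x_1,\dots,x_T}V_k=d\Big(\ln\frac\nu4+o(1)\Big).$$

*The undamped strategy MM guarantees this bound on every design and for every $k\ge1$.*

**Proof** *Upper bound.* Take $\lambda=0$, so that the regret of MM is at most $F=\sum_th_t$. The $h_t$ are invariant under invertible linear changes of coordinates, so we may assume $P_0=I$. Put $A_t=P_t^{-1}$ and $g_t=x_t/\sqrt{1+h_t}$. By the recursion and (3),

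$$A_t=A_{t-1}+g_tg_t^\top,\qquad g_t^\top A_{t-1}^{-1}g_t=h_t,\qquad\sum_th_tg_tg_t^\top=I .$$

Let $r_t=\sqrt{h_t}\,\|g_t\|$. Then $\sum_tr_t^2=d$. Also $h_t\le r_t$, because $A_{t-1}\succeq I$. Concavity of $A\mapsto\operatorname{tr}A^{1/2}$ and Cauchy–Schwarz give

$$\operatorname{tr}A_t^{1/2}-\operatorname{tr}A_{t-1}^{1/2}\le\tfrac12g_t^\top A_{t-1}^{-1/2}g_t\le\tfrac12r_t .$$

Summing, and applying the AM–GM inequality to the eigenvalues of $A_T^{1/2}$,

$$\sum_t\ln(1+h_t)=\ln\det A_T\le2d\ln\Big(1+\frac1{2d}\sum_tr_t\Big).$$

Let $bd$ be the sum of $r_t^2$ over the rounds with $r_t>\nu^{-1/4}$, so that $b\in[0,1]$. Treating these rounds separately,

$$\sum_tr_t\le d\big(\nu^{1/4}+\sqrt{(1-b)\nu}\big),\qquad\sum_th_t^2\le\nu^{-1/4}F+bd .$$

Now use $h\le\ln(1+h)+h^2/2$, and then $e^{b/4}\le2$ and $e^{b/4}\sqrt{1-b}\le1$:

$$\Big(1-\frac{\nu^{-1/4}}2\Big)\frac Fd\le2\ln\Big(1+\frac{\nu^{1/4}+\sqrt{(1-b)\nu}}2\Big)+\frac b2\le2\ln\Big(2+\nu^{1/4}+\frac{\sqrt\nu}2\Big).$$

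Thus $F/d\le\ln(\nu/4)+O(\nu^{-1/4}\ln\nu)$.

*Lower bound.* By additivity and monotonicity, it suffices to treat $d=1$, $k=2$ and $T\ge4$. For $\gamma>0$, define

$$A_t=(1+\gamma t)^2,\qquad g_t^2=A_t-A_{t-1},\qquad h_t=\frac{g_t^2}{A_{t-1}},\qquad x_t=g_t\sqrt{1+h_t}.$$

Then $4\gamma^2\le h_tg_t^2\le\gamma^2(2+\gamma)^2$. By continuity, we can choose $\gamma$ with $\sum_th_tg_t^2=1$. This choice satisfies $2\gamma\sqrt T\le1$ and $2\gamma\sqrt T\to1$.

Now $\sum_tx_t^2=A_T$ and $x_t^2/A_t=h_t$, so the undamped recursion gives $P_t=1/A_t$. Moreover,

$$\frac{x_t^2P_0}{(1+h_t)^2}\le g_t^2\le2\gamma+2\gamma^2T\le1 .$$

Corollary 5 yields $V_2=\sum_th_t\ge\ln A_T=\ln(T/4)+o(1)$. ■

For scalar labels, this gives the $d\log(T/d)$ bound for MM that Bartlett et al. (2015) asked about. It is smaller than the bound of Gaillard et al. (2019) by $(1+\ln4-o(1))\,d$.

## 6. Conclusion and open problems

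The minimax regret of a fixed design saturates at $d+1$ label dimensions, and some designs need all of them. Up to $d/2$ dimensions, the worst relative shortfall has order $1/\sqrt{k\ln k}$. Neither statement involves the horizon. Once the adversary has a spare dimension, no covariate condition is needed: relaxing the equations that define MM to inequalities gives the exact minimax strategy.

We have not determined the order of $\Delta(k,d)$ as $k$ approaches $d$. In particular, we do not know the order of $\Delta(d,d)$, which Theorem 10 shows to be positive.

The constants in Theorems 8 and 12 are far apart. Does $\sqrt{k\ln k}\,\sup_d\Delta(k,d)$ converge? An adversary could choose each $\theta_t$ orthogonal to the future predictions that are closest to leaving the ball, so the answer may require methods from discrepancy theory.

## Appendix A. Proof of Lemma 6

Let $X_j=\sum_{q\le j}\alpha_q\theta_q$, and let $X$ be the full sum. Since the $\theta_q$ are unit vectors,

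$$Z=2\sum_q\alpha_q\langle X_{q-1},\theta_q\rangle,$$

which is a sum of martingale differences. Hence $\mathbb EZ=0$ and

$$\mathbb EZ^2\le\frac4{k-1}\sum_q\alpha_q^2\,\mathbb E\|X_{q-1}\|^2\le\frac8k .$$

A coordinate of a uniform unit vector in dimension $k-1$ is symmetric and has $2j$th moment at most $(2j-1)!!/(k-1)^j$. Conditioning successively therefore gives

$$\mathbb Ee^{\langle u,X\rangle}\le e^{\|u\|^2/(2(k-1))}\qquad\text{for all }u\in\mathbb R^k .$$

As in Hsu et al. (2012), average this over $u\sim N(0,2sI_k)$. With $r=s/(k-1)\le1/4$, we obtain

$$\mathbb Ee^{s\|X\|^2}\le(1-2r)^{-k/2}\le e^{kr+2kr^2}.$$

Thus $\mathbb Ee^{sZ}\le e^{r+2kr^2}\le2e^{8s^2/k}$. ■

## Appendix B. Proof of Lemma 11

First let $u$ be uniform on the unit sphere of $\mathbb R^{2k}$. Let $\Pi$ be the orthogonal projection onto a $k$-dimensional subspace containing the columns of $A$. Then

$$\|A^\top u\|=Y\sqrt{1+s},\qquad\text{where}\quad s=2\|\Pi u\|^2-1,\quad Y=\frac{\|A^\top\Pi u\|}{\sqrt2\,\|\Pi u\|}.$$

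The length and direction of $\Pi u$ are independent, so $s$ and $Y$ are independent. Since $\|\Pi u\|^2$ has the $\mathrm{Beta}(k/2,k/2)$ law, $s$ has density $c_k(1-s^2)^{k/2-1}$ on $[-1,1]$, where $c_k\ge1/2$.

If $\Pr(Y\le1-\varepsilon)\ge1/2$, the symmetry of $s$ gives

$$\Pr(\|A^\top u\|\le1-\varepsilon)\ge1/4.\tag{11}$$

Otherwise $\Pr(Y>1-\varepsilon)\ge1/2$. As $\varepsilon\le0.1$, we have $(1-\varepsilon)\sqrt{1+5\varepsilon}\ge1+\varepsilon$. Moreover,

$$\Pr(5\varepsilon\le s\le7\varepsilon)\ge\varepsilon\Big(1-\frac{\ln k}k\Big)^{k/2}\ge\frac\varepsilon k .$$

So in this case

$$\Pr(\|A^\top u\|\ge1+\varepsilon)\ge\frac\varepsilon{2k}=2\beta.\tag{12}$$

It remains to discretize. The events in (11) and (12) are half-spaces in the variable $uu^\top$, so as $A$ varies they form a class of VC dimension at most $d^2+1$. For a class of VC dimension $v$ and $n$ independent, identically distributed samples, the expected supremum of the absolute difference between empirical frequency and probability is $O(\sqrt{v/n})$ (Vershynin, 2018, Section 8.3).

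Draw $n$ independent Haar-distributed orthogonal matrices. For each $i$, their $i$th columns are independent uniform unit vectors. Averaging over $i$, the list of all $N=nd$ columns has expected uniform deviation $O(d/\sqrt n)$. Take $n=\lceil C'd^2/\beta^2\rceil=O(k^5)$ with a sufficiently large absolute constant $C'\ge1$. Then some outcome has uniform deviation at most $\beta\le1/8$. For that outcome, (11) implies (i) and (12) implies (ii). ■
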